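\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Comb}{\mathcal{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\Dec}{\mathrm{Dec}}
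\newcommand{\wh}{\widehat}

\title{SQ Lower Bounds for Robustly Estimating Ising Models\\ Beyond Dobrushin's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a zero-field Ising model on $N$ spins from data in which an $\eps$-fraction of the samples are outliers. If the $\ell_1$-width of the model is at most $1-\eta$ (Dobrushin's condition), a known polynomial-time algorithm recovers the interaction matrix in Frobenius norm, and the distribution in total variation, with error $O(\eps\log(1/\eps))$. Without outliers, every constant width is tractable. It has been open whether efficient dimension-independent robustness extends to all constant widths.

We show that it fails at width $1+\eta$, for every $\eta>0$. Even for $\eps=N^{-o(1)}$, no efficient Statistical Query (SQ) algorithm estimates the interaction matrix within $1/\eps$ in Frobenius norm or within $1-\eps$ in spectral norm, and none outputs a distribution, of any form, within total variation distance $1-\eps$ of the model. Error $O(\eps)$ is information-theoretically achievable in all three senses. The total variation bound also holds on known graphs of bounded degree. Under the subexponential hardness of noisy parity, we obtain corresponding bounds for general polynomial-time algorithms. Our instances adapt the construction that Diakonikolas, Kane, Ren and Sun devised for single neurons with Massart noise.
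\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithmic robust statistics asks for efficient estimators whose error, in the presence of outliers, does not grow with the dimension. Such estimators are known for Gaussians and product distributions~\cite{DKK16,LRV16}, for balanced Bayesian networks of known structure~\cite{CDKS18}, and for many other families. This paper is about the basic family of undirected graphical models.

\begin{definition}[Ising Model]
An \emph{interaction matrix} is a symmetric matrix $J\in\R^{N\times N}$ with zero diagonal. Its (zero-field) \emph{Ising model} is the distribution $P_J(s)\propto\exp(\frac12 s^TJs)$ on $\{\pm1\}^N$. The \emph{width} of the model is $\|J\|_\infty=\max_i\sum_j|J_{ij}|$.
\end{definition}

From clean samples, models of any constant width can be learned in polynomial time. The algorithms of~\cite{Bre15,VMLC16,KM17} need no correlation decay, and that of~\cite{KM17} recovers every entry of $J$ to any inverse polynomial accuracy. In particular, the phase transition that Ising models can undergo at width $1$ is no obstacle to estimation. We ask whether the same holds for an adversary who may only \emph{add} outliers.

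\begin{definition}[Huber Contamination~\cite{Hub64}]
For $0<\eps<1/2$, an \emph{$\eps$-contamination} of a distribution $P$ is a mixture $(1-\eps)P+\eps P_{\mathrm{out}}$, where $P_{\mathrm{out}}$ is an arbitrary distribution.
\end{definition}

Statistically, there is no difficulty. For every constant width, $O(N^2/\eps^2)$ contaminated samples determine $P_J$ within $O(\eps)$ in total variation, and $J$ within $O(\eps)$ in Frobenius norm (see Proposition~\ref{prop:it}). Prasad et al.~\cite{PSBR20} gave sharper sample bounds for the rows of a sparse $J$, with estimators that take exponential time. On the algorithmic side, Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21} achieved error $O_\eta(\eps\log(1/\eps))$ in both distances in polynomial time, assuming Dobrushin's condition $\|J\|_\infty\le1-\eta$.

Known lower bounds do not explain the need for this assumption. Diakonikolas, Kane and Sun~\cite{DKS22} ruled out total variation error $o(\eps\log(1/\eps))$ for efficient Statistical Query (SQ) algorithms, and their instances satisfy Dobrushin's condition. Other hardness results for graphical models use higher-order interactions~\cite{BGS14} or hidden variables~\cite{BMV08}. Risteski and Vuong~\cite{RV26} recently proved that learning to \emph{sample} from a bounded-width Ising model is cryptographically hard, but in their setting the data is clean and the parameters are easy to estimate. To our knowledge, the following question has remained open:
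\begin{center}
\emph{Can Ising models of constant width be efficiently estimated from contaminated\\ samples, with error independent of the dimension?}
\end{center}
We give a negative answer, unconditionally for SQ algorithms and under a cryptographic assumption for general ones. It applies at every width larger than $1$, so the constant in Dobrushin's condition is the computational threshold for this problem.

\subsection{Our Results}\label{ssec:results}

An SQ algorithm~\cite{Kea98,FGRVX17} sees its input distribution only through approximate expectations of bounded functions (see Section~\ref{sec:prelims}). We say that it has \emph{complexity} at most $q$ if it makes at most $q$ queries, each of tolerance at least $1/q$. Throughout, an estimate $\wh J$ is an interaction matrix of arbitrary width.

\begin{theorem}[SQ Hardness Beyond Dobrushin's Condition]\label{thm:main}
Fix $\eta>0$, and suppose that $u=\log N/\log(1/\eps)$ exceeds a sufficiently large constant. Consider an SQ algorithm with access to an $\eps$-contamination of an unknown Ising model $P_J$ on $N$ spins with $\|J\|_\infty\le1+\eta$. It needs complexity $N^{\Omega(u/\log^2u)}$ to output, with probability $2/3$, any one of the following:
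\begin{enumerate}
\item[(a)] an estimate $\wh J$ with $\|\wh J-J\|_F\le1/\eps$;
\item[(b)] an estimate $\wh J$ with $\|\wh J-J\|_2\le1-\eps$;
\item[(c)] a distribution $\wh P$, not necessarily an Ising model, with $\dtv(\wh P,P_J)\le1-\eps$.
\end{enumerate}
\end{theorem}

For constant $\eps$, the bound is $N^{\Omega(\log N/(\log\log N)^2)}$, and it is super-polynomial whenever $\eps=N^{-o(1)}$. Moreover, for every $C$ there is a $c>0$ such that algorithms of complexity $N^C$ fail at $\eps=N^{-c}$. Thus, at any constant contamination rate, the Frobenius error of an efficient SQ algorithm grows polynomially with the dimension. Part (b) says that such an algorithm barely improves on the estimate $\wh J=0$, whose spectral error is at most $1+\eta$. Part (c) places no restriction on the hypothesis, so the hardness is not caused by its representation or by the cost of computing partition functions. At these widths it raises the error bound of~\cite{DKS22} from $\Omega(\eps\log(1/\eps))$ to $1-\eps$.

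Density estimation stays hard on sparse graphs, as soon as the couplings may exceed the uniqueness threshold of the regular tree.

\begin{theorem}[SQ Hardness on Bounded-Degree Graphs]\label{thm:sparse}
Fix $\Delta\ge3$ and $\theta$ with $(\Delta-1)\tanh\theta>1$. The lower bound of Theorem~\ref{thm:main}(c) holds for Ising models that are supported on a known graph of maximum degree $\Delta$ and satisfy $|J_{ij}|\le\theta$ for all $i,j$.
\end{theorem}

Finally, our instances can be generated from samples of the Learning Parity with Noise (LPN) problem, for which the best known running time in dimension $n$ is $2^{O(n/\log n)}$~\cite{BKW03}.

\begin{theorem}[Hardness under LPN, Informal]\label{thm:lpn-informal}
Suppose that LPN requires time $2^{n^\alpha}$ for some $\alpha\in(1/2,1)$, and let $\eps=\exp(-(\ln N)^c)$ with $0<c<2-1/\alpha$. Then no polynomial-time algorithm achieves (a) or (b) at width $1+\eta$. None achieves (c) with a hypothesis whose unnormalized density can be evaluated efficiently.
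\end{theorem}

\subsection{Technical Overview}\label{ssec:techniques}

Our starting point is the construction of Diakonikolas, Kane, Ren and Sun~\cite{DKRS22} for Massart noise on the hypercube, which builds on the Gaussian construction of~\cite{DK22}. They restrict the Hamming weight of a hidden set of coordinates to a residue class. The result is a ``comb'' that SQ algorithms cannot tell from the uniform distribution. The whole comb has high degree, but its \emph{central teeth} carry nearly all of the mass, and a low-degree polynomial can be given prescribed values on them. The outer teeth are charged to the noise. A Veronese map makes the polynomial linear, and duplicating coordinates makes its weights small.

We use the same division of the comb: the central teeth will form an Ising model, and the adversary will add the outer teeth. Modulus $2$ suffices for us, so the comb is a noisy parity. Interpolating parity on the middle layers of the cube goes back to~\cite{ABFR94}, and low-degree approximations of parity underlie hardness results for agnostic learning~\cite{Dan16,DKMR22} and for misspecified autoregressive models~\cite{RBH25}.

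In supervised learning the marginal distribution of the examples is arbitrary, so lifting and duplication are free. Here the entire distribution must be an Ising model of width close to $1$. We enforce the Veronese relations by quadratic penalties, and remove the outer teeth by one more penalty. This gives an Ising model with very large couplings. We then replace each spin by a large block that has two phases, and spread each coupling thinly over many edges. Such gadgets are standard in hardness of counting and sampling~\cite{Sly10,GSV16,CGG16,GKK24}; see also~\cite{RV26}. They exist at every width above $1$, and this is the only step that needs width above $1$. A block copies its spin only approximately, but the error in the density is multiplicative and small, so the adversary can absorb it too.

These steps prove hardness of density estimation. They say nothing about parameter estimation, because the secret couplings have been spread so thinly that all the interaction matrices are nearly equal. The main new ingredient is a way to hide a \emph{large} part of $J$. Take $T$ fresh uniform spins $y$ and a secret $v\in\{\pm1\}^T$, and let $G=\langle v,y\rangle/\sqrt T$. Use $h=G/R$ as the strength of $R^2$ independent combs. Normalizing a comb of strength $h$ divides its weight by $\cosh h$, so the joint log-density contains the term
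\[
-R^2\ln\cosh(G/R)\approx-G^2/2 .
\]
This is a pairwise interaction $-vv^T/T$ among the spins $y$, and it has spectral norm $1$. Yet $y$ is uniform, and it is correlated with the other variables only through the hidden parities. An algorithm that cannot find the parities therefore learns nothing about $v$. Taking $R$ independent copies hides a matrix of Frobenius norm about $\sqrt R$.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. A distribution on a finite set is identified with its mass function, and inequalities between measures are pointwise. For a randomized map $\Psi$, the law of $\Psi(X)$ with $X\sim P$ is denoted $\Psi(P)$. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. We write $x_A=\prod_{i\in A}x_i$.

\paragraph{Statistical Query Algorithms}
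We use the standard oracle of~\cite{Kea98,FGRVX17}.

\begin{definition}[$\mathrm{STAT}$ Oracle]
Let $\D$ be a distribution on $\{\pm1\}^N$. Given a query $f:\{\pm1\}^N\to[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ returns any number within $\tau$ of $\E_\D[f]$; we call $\tau$ the tolerance. An SQ algorithm accesses $\D$ only through such queries. It may be adaptive and randomized, and it must succeed for every valid oracle.
\end{definition}

\paragraph{Approximate Domination}
Since the adversary cannot delete mass, we need a one-sided notion of closeness. The following one is known in differential privacy as approximate max-divergence.

\begin{definition}
We write $P\preceq_{\delta,\rho}Q$ if some nonnegative measure $P'$ of total mass at least $1-\rho$ satisfies $P'\le P$ and $P'\le e^\delta Q$.
\end{definition}

\begin{fact}\label{fact:dom}
Suppose that $P\preceq_{\delta,\rho}Q$.
\begin{enumerate}
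\item $P(E)\le e^\delta Q(E)+\rho$ for every event $E$, and $\Psi(P)\preceq_{\delta,\rho}\Psi(Q)$ for every randomized map $\Psi$.
\item If $Q\preceq_{\delta',\rho'}Z$, then $P\preceq_{\delta+\delta',\,\rho+e^\delta\rho'}Z$.
\item If $\delta\le\eps$, then some $\eps$-contamination $\D$ of $P$ has $\dtv(\D,Q)\le\rho$.
\end{enumerate}
\end{fact}
\begin{proof}
The first item is immediate. For the second, let $P'$ and $Q'$ be the two witnesses and use $P'Q'/Q$, set to $0$ where $Q=0$. Compared with $P'$, it loses mass $\sum_sP'(s)(1-Q'(s)/Q(s))\le e^\delta\rho'$. For the third, $Q-(1-\eps)P'$ is nonnegative, because $(1-\eps)e^\eps\le1$, and has mass at least $\eps$. Let $P_{\mathrm{out}}$ be its normalization. Both $Q$ and $\D=(1-\eps)P+\eps P_{\mathrm{out}}$ dominate $(1-\eps)P'+\eps P_{\mathrm{out}}$, which has mass at least $1-\rho$.
\end{proof}

\section{SQ Hardness Construction for Ising Models}\label{sec:construction}

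The construction has two integer parameters, $R\ge1000$ and $n$. We assume that $\nu:=\sqrt{n/\ln R}$ is at least a sufficiently large constant, which may depend on $\eta$, or on $\Delta$ and $\theta$. Set
\begin{equation}\label{eq:params}
B=R^3,\quad d=\lceil2\sqrt{n\ln R}\,\rceil,\quad D=2d+1,\quad \Lambda=(2en/D)^D,\quad W=\lceil\Lambda^3\rceil,\quad T=(RW)^3 .
\end{equation}
Let $M$ be the number of subsets of $\{0,\dots,n\}$ of size at most $D$. Since $4\nu\ln R\le D\le5\nu\ln R$ and $M\le(e(n+1)/D)^D$, we have
\begin{equation}\label{eq:sizes}
D\le n/2,\qquad \max\{n,R,M,4^D\}\le\Lambda,\qquad \ln\Lambda\le5\nu\ln(2\nu)\ln R,\qquad 2^n\ge R^{100}.
\end{equation}

\subsection{Generic SQ Lower Bound for Comb Distributions}\label{ssec:comb}

For $S\subseteq[n]$ and $x=(x_0,\dots,x_n)\in\{0,1\}^{n+1}$, let $t_S(x)=x_0+\sum_{i\in S}x_i$ and $\chi_S(x)=(-1)^{t_S(x)}$. The \emph{comb} of strength $h\in\R$ is the distribution
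\[
\Comb_{S,h}(x)=2^{-(n+1)}\,\frac{e^{h\chi_S(x)}}{\cosh h}=2^{-(n+1)}\big(1+\tanh(h)\chi_S(x)\big).
\]

\begin{definition}[Plain and Spiked Comb Distributions]\label{def:Q}
Let $\bS=(S_1,\dots,S_B)$ be subsets of $[n]$, and let $\bv=(v_1,\dots,v_R)$ with $v_r\in\{\pm1\}^T$. Split $[B]$ into $R$ groups of size $R^2$. A sample $(y,x)$ of the \emph{spiked} distribution $Q_{\bS,\bv}$ is drawn as follows. First, $y=(y^1,\dots,y^R)$ is uniform in $(\{\pm1\}^T)^R$. Then the blocks $x^1,\dots,x^B$ are drawn independently, with $x^j\sim\Comb_{S_j,h_j(y)}$, where
\[
h_j(y)=\frac{\langle v_r,y^r\rangle}{R\sqrt T}\qquad\text{for $j$ in group $r$.}
\]
In the \emph{plain} variant there is no $y$, the secret $\bv$ is unused, and $h_j=1/R$ for all $j$. In both variants, $Q_0$ is the uniform distribution on the same domain.
\end{definition}

The next lemma is the usual SQ bound for parities~\cite{BFJ94}, applied one block at a time.

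\begin{lemma}\label{lem:sq}
Fix $\bv$ and a function $f(y,x)$ with values in $[-1,1]$. If $S_1,\dots,S_B$ are independent uniformly random subsets of $[n]$, then
$\E_\bS\big[(\E_{Q_{\bS,\bv}}[f]-\E_{Q_0}[f])^2\big]\le B^22^{-n}$.
\end{lemma}
\begin{proof}
Let $Q^{(j)}$ be obtained from $Q_{\bS,\bv}$ by replacing the blocks after the $j$-th with uniform ones. The density of $Q^{(j)}$ with respect to $Q^{(j-1)}$ is $1+\tanh(h_j)\chi_{S_j}(x^j)$, and $x^j$ is uniform under $Q^{(j-1)}$. Hence
\[
\E_{Q^{(j)}}[f]-\E_{Q^{(j-1)}}[f]=\E_{x^j\text{ uniform}}\big[g(x^j)\chi_{S_j}(x^j)\big],\qquad g(x^j):=\E_{Q^{(j-1)}}\big[f\tanh(h_j)\mid x^j\big].
\]
The function $g$ is bounded by $1$ and does not depend on $S_j$. The $2^n$ functions $\chi_S$ are orthonormal, so by Bessel's inequality this difference has mean square at most $2^{-n}$ over $S_j$. Summing over $j$ and using the triangle inequality in $L^2$ gives the lemma.
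\end{proof}

\subsection{Construction of an Ising Model from the Central Teeth}\label{ssec:logical}

Let $a_S=\lceil(|S|+1)/2\rceil-d$, and call $x$ \emph{central for $S$} if $a_S\le t_S(x)\le a_S+2d$.

\begin{lemma}\label{lem:poly}
For every $S\subseteq[n]$ there are multilinear polynomials $p_S,q_S$ on $\{0,1\}^{n+1}$, of degree at most $D$ and weight at most $W$, with the following properties. If $x$ is central, then $p_S(x)=\chi_S(x)$ and $q_S(x)=0$. Otherwise, $|q_S(x)|\ge1$. Moreover, for every $h$, a sample of $\Comb_{S,h}$ is central with probability at least $1-4R^{-6}$.
\end{lemma}
\begin{proof}
Write $k=t_S(x)-a_S$, and take the multilinear forms of
\[
p_S(x)=(-1)^{a_S}\sum_{i=0}^{2d}(-2)^i\binom ki,\qquad q_S(x)=\binom kD ,
\]
where $\binom ki=k(k-1)\cdots(k-i+1)/i!$. For $0\le k\le2d$, the binomial theorem gives $p_S(x)=(-1)^{a_S+k}=\chi_S(x)$, and $q_S(x)=0$. For all other integers $k$, the value $\binom kD$ is a nonzero integer.

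On the cube, $|k|+D\le n+1+d+D\le2n$. So $|\binom ki|\le(2n)^i/i!\le(2n)^D/D!\le\Lambda$ for $i\le D$, and both polynomials are bounded by $2^D\Lambda$. By M\"obius inversion, each coefficient is a signed sum of at most $2^D$ values. The weights are therefore at most $M4^D\Lambda\le W$.

If $x$ is not central, then $|t_S(x)-(|S|+1)/2|\ge d$. Since $\Comb_{S,h}$ is at most twice the uniform distribution, Hoeffding's inequality bounds the probability of this by $4e^{-2d^2/(n+1)}\le4R^{-6}$.
\end{proof}

We now introduce spins $\sigma_a$ indexed by a set $U\cup Y$. The set $U$ consists of a reference index $*$ and all pairs $(j,A)$ with $j\in[B]$, $A\subseteq\{0,\dots,n\}$ and $1\le|A|\le D$. The set $Y$ indexes the coordinates of $y$, and is empty in the plain variant. We use the change of variables
\begin{equation}\label{eq:vars}
z_{j,A}=\frac{1+\sigma_*\sigma_{j,A}}2,\qquad z_{j,\emptyset}=1,\qquad y_b=\sigma_*\sigma_b\quad(b\in Y).
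\end{equation}
Each of these quantities is $\sigma_*$ times a linear form in $\sigma$ of weight $1$. Therefore a quadratic polynomial in $(z,y)$ equals a constant plus $\frac12\sigma^TK\sigma$ for an interaction matrix $K$, and $\sum_{a<b}|K_{ab}|$ is at most the weight of the polynomial.

The randomized map $\Lift$ sends $(y,x)$ to the configuration $\sigma$ that has a uniformly random $\sigma_*$, the given $y$, and $z_{j,A}=x^j_A$. We call configurations of this form \emph{consistent}.

\begin{proposition}\label{prop:logical}
For every $(\bS,\bv)$ there is an interaction matrix $K$ on $U\cup Y$ such that:
\begin{enumerate}
\item $P_K\preceq_{2/R,\,2^{-n}}\Lift(Q_{\bS,\bv})$.
\item $\sum_{a<b}|K_{ab}|\le\Lambda^{C_0}$ for a universal constant $C_0$.
\item In the spiked variant, $K_{Y\times Y}$ is block diagonal with blocks $(I-v_rv_r^T)/T$ for $r\in[R]$, and $\sum_{a\in U}|K_{ab}|\le(RW)^{-1/2}$ for every $b\in Y$.
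\end{enumerate}
\end{proposition}
\begin{proof}
Let $\bar p_j(z)$ and $\bar q_j(z)$ be the affine functions obtained from $p_{S_j}$ and $q_{S_j}$ by replacing each monomial $x_A$ with $z_{j,A}$. For bits $z_1,z_2,z_3$, Rosenberg's penalty~\cite{Ros75}
\[
\pi(z_1,z_2,z_3)=z_1z_2-2(z_1+z_2)z_3+3z_3
\]
is $0$ if $z_3=z_1z_2$ and at least $1$ otherwise. Define
\[
V(z)=\sum_j\bar q_j(z)^2+\sum_j\ \sum_{2\le|A|\le D}\pi\big(z_{j,A\setminus\{\max A\}},\,z_{j,\{\max A\}},\,z_{j,A}\big).
\]
Then $V=0$ if the configuration is consistent and every $x^j$ is central for $S_j$, and $V\ge1$ in all other cases. Let $K$ be the interaction matrix of the quadratic polynomial
\[
H=\sum_j\Big(h_j(y)\,\bar p_j(z)-\frac{h_j(y)^2}2\Big)-\Gamma\,V(z),\qquad \Gamma=BW^2+|U|+n .
\]
The weight of $H$ is at most $B(\sqrt TW+T+\Gamma(W^2+8M))$, and $|U|\le BM$. Together with~\eqref{eq:sizes}, this gives item 2.

In the spiked variant, the couplings within $Y$ come only from $-\frac12\sum_jh_j^2=-\frac1{2T}\sum_r\langle v_r,y^r\rangle^2$. The couplings between a spin of $Y$ and $U$ come from the $R^2$ terms $h_j\bar p_j$ of its group, and their total is at most $R^2W/(R\sqrt T)=(RW)^{-1/2}$. This gives item 3.

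It remains to prove item 1. The distribution $\Lift(Q_{\bS,\bv})$ equals $g/Z_g$, where
\[
g(\sigma)=\mathbf 1[\sigma\text{ is consistent}]\cdot\exp\Big(\sum_j\big(h_j\chi_{S_j}(x^j)-\ln\cosh h_j\big)\Big),\qquad Z_g=2^{1+|Y|+(n+1)B}.
\]
On the set $\{V=0\}$ we have $e^H=g\,e^{-F}$, where $F=\sum_j(h_j^2/2-\ln\cosh h_j)$. For all real $h$ we have $0\le h^2/2-\ln\cosh h\le h^4/12$, and in both variants $\E[h_j^4]\le3R^{-4}$ for uniform $y$. Thus $F\ge0$ and $\E[F]\le1/(4R)$. By Lemma~\ref{lem:poly}, the partition function $Z_H=\sum_\sigma e^{H}$ satisfies
\[
\frac{Z_H}{Z_g}\ge\E_{Q_{\bS,\bv}}\big[\mathbf 1[\text{all blocks are central}]\,e^{-F}\big]\ge1-4BR^{-6}-\frac1{4R}\ge e^{-2/R}.
\]
Hence $P_K\le e^{2/R}\,\Lift(Q_{\bS,\bv})$ on $\{V=0\}$. Off this set, $H\le BW^2/2-\Gamma$, because $h\bar p-h^2/2\le\bar p^2/2\le W^2/2$. Since $Z_H\ge2^{|Y|}$, we get
\[
P_K(V\ne0)\le2^{|U|}e^{BW^2/2-\Gamma}\le2^{-n}.
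\]
The restriction of $P_K$ to $\{V=0\}$ is the required witness.
\end{proof}

\subsection{Reducing the Width}\label{ssec:width}

\begin{definition}[Gadget Family]\label{def:gadget}
A \emph{gadget family} with mean $\mu\in(0,1)$ provides, for every sufficiently large odd $L$, an Ising model $\G_L$ on $\poly(L)$ spins with $L$ distinguished spins $s_1,\dots,s_L$, called \emph{terminals}. Their majority $\phi(s)$ is the \emph{phase}. We require that for every $w\in[-1,1]^L$,
\begin{equation}\label{eq:gadget}
\Pr_{s\sim\G_L}\Big[\Big|\sum_{i=1}^Lw_i\big(\phi(s)s_i-\mu\big)\Big|>L^{3/4}\Big]\le\exp(-L^{1/4}).
\end{equation}
\end{definition}

For sparse graphs we rely on the following known result. It is Lemma~9 of~\cite{CGG16} (with Definitions~6 and~7 there) for the zero-field antiferromagnetic Ising model, with accuracy $1/4$ and only the positive terminals retained.

\begin{fact}[\cite{CGG16}, building on \cite{Sly10,GSV16}]\label{fact:sly}
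Let $\Delta\ge3$ and $(\Delta-1)\tanh\theta>1$, with $e^{-2\theta}$ rational. There are constants $-1<\mu_-<\mu_+<1$ such that the following holds for every $L$. Some graph with $\poly(L)$ vertices and maximum degree at most $\Delta$ has $L$ vertices of degree at most $\Delta-1$ whose joint law, in the Ising model with coupling $-\theta$ on every edge, is pointwise within a factor $2$ of the equal mixture of the i.i.d.\ laws with means $\mu_-$ and $\mu_+$.
\end{fact}

\begin{lemma}\label{lem:gadgets}
The following are gadget families:
(i) for any $\beta>1$, the Curie--Weiss models with $L$ spins, all of them terminals, and all couplings equal to $\beta/L$;
(ii) the models of Fact~\ref{fact:sly}.
\end{lemma}
\begin{proof}
Suppose first that the terminals are i.i.d.\ with a mean $a$ satisfying $\big||a|-\mu\big|\le L^{-1/4}/2$. By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt L)}$, we have $\phi(s)=\mathrm{sign}(a)$ and $|\sum_iw_i(s_i-a)|\le L^{3/4}/2$. In that case the event in~\eqref{eq:gadget} does not occur. It therefore suffices to show that the law of the terminals is at most twice a mixture of i.i.d.\ laws whose mean satisfies this condition with probability $1-e^{-\Omega(\sqrt L)}$.

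For (i), we use the identity $\exp(\frac\beta{2L}(\sum_is_i)^2)\propto\int_\R\exp(\omega\sum_is_i-\frac{L\omega^2}{2\beta})\,d\omega$. It shows that the spins are i.i.d.\ with mean $\tanh\omega$ given a variable $\omega$ of density proportional to $e^{-L\psi(\omega)}$, where $\psi(\omega)=\omega^2/(2\beta)-\ln\cosh\omega$. Since $\beta>1$ and $\tanh$ is strictly concave on $(0,\infty)$, the function $\psi$ has exactly two minimizers $\pm\omega_*$, and $\psi''(\omega_*)>0$. As $\psi$ also grows quadratically, $\psi(\omega)-\psi(\omega_*)=\Theta((|\omega|-\omega_*)^2)$ on all of $\R$. Hence $\big||\omega|-\omega_*\big|\le L^{-1/4}/2$ with probability $1-e^{-\Omega(\sqrt L)}$, and we take $\mu=\tanh\omega_*$.

For (ii), we only need $\mu_-=-\mu_+$. As $L\to\infty$, the average of the terminals concentrates near $\{\mu_-,\mu_+\}$, with probability bounded away from zero near each point. Its law is symmetric, since there is no external field. So $\mu_-=-\mu_+$.
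\end{proof}

Fix a gadget family and an interaction matrix $K$ on $U\cup Y$. Let $m=|U|+|Y|$ and $\ell=\lfloor L/m\rfloor$. We define a new interaction matrix $J$. Replace every $a\in U$ by a copy of $\G_L$, and keep the spins of $Y$ and the couplings among them. In the copy for $a$, reserve for each $b\ne a$ a set of $\ell$ terminals, called the \emph{port} for $b$, with different ports disjoint.
\begin{itemize}
\item For distinct $a,b\in U$, join their ports for each other by a fixed perfect matching, with coupling $K_{ab}/(\mu^2\ell)$ on each edge.
\item For $a\in U$ and $b\in Y$, join $b$ to every terminal of its port in the copy for $a$, with coupling $K_{ab}/(\mu\ell)$.
\end{itemize}
Each terminal receives at most one new edge. Let $\Phi$ be the randomized map that keeps the spins in $Y$ and, independently for each $a\in U$, replaces $\sigma_a$ by a sample $s^a$ of $\G_L$ conditioned on $\phi(s^a)=\sigma_a$. Note that $\Phi$ does not depend on $K$.

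\begin{lemma}\label{lem:embed}
There is a constant $C$, depending only on the gadget family, such that the following holds. Let $\kappa\ge\max\{1,\sum_{a<b}|K_{ab}|\}$, let $0<\delta<1$, and let $L\ge C(m\kappa/\delta+n)^4$ be odd. Then $P_J\preceq_{\delta,\,2^{-n}}\Phi(P_K)$, and all new couplings are at most $L^{-1/2}$ in absolute value.
\end{lemma}
\begin{proof}
The new couplings are at most $2m\kappa/(\mu^2L)\le L^{-1/2}$. Given a configuration $s$ of the new model, let $\sigma$ consist of the phases $\sigma_a=\phi(s^a)$ and the spins in $Y$. Each phase has probability exactly $1/2$ under $\G_L$. So $\bar P:=\Phi(P_K)$ satisfies
\[
\bar P(s)\propto\exp\big(\tfrac12\sigma^TK\sigma\big)\prod_{a\in U}\G_L(s^a).
\]
Let $\xi^a=\sigma_as^a$. For $a,b\in U$, let $Z_{ab}=(\mu^2\ell)^{-1}\sum\xi^a_i\xi^b_{i'}$, where the sum is over the edges $(i,i')$ of their matching. For $a\in U$ and $b\in Y$, let $Z_{ab}=(\mu\ell)^{-1}\sum\xi^a_i$, where the sum is over the port for $b$. For $a,b\in Y$, let $Z_{ab}=1$. Ordering $U$ before $Y$, we have
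\[
P_J=\frac{e^\Xi\,\bar P}{\E_{\bar P}[e^\Xi]},\qquad\text{where}\quad\Xi=\sum_{a<b}K_{ab}\,\sigma_a\sigma_b\,(Z_{ab}-1).
\]
Since $|Z_{ab}|\le\mu^{-2}$, we always have $|\Xi|\le2\kappa/\mu^2$.

Under $\bar P$, by the sign symmetry of $\G_L$, the vectors $\xi^a$ are independent and each has the law of $\phi(s)s$ for $s\sim\G_L$. For a matching, we apply~\eqref{eq:gadget} to $\xi^a$ with weights given by $\xi^b$ on the matched terminals, and then to $\xi^b$ with the indicator of its port. Outside the two exceptional events, $|\sum\xi_i^a\xi_{i'}^b-\mu^2\ell|\le2L^{3/4}$. For $b\in Y$, one application suffices. Hence there is an event $E$ with $\bar P(E^c)\le\gamma:=m^2\exp(-L^{1/4})$ on which $|Z_{ab}-1|\le4m/(\mu^2L^{1/4})$ for all pairs.

If $C$ is large enough, then $|\Xi|\le\delta/3$ on $E$, and $\gamma\le\min\{\delta/6,\ 2^{-n}e^{-2\kappa/\mu^2-1}\}$. Consequently $\E_{\bar P}[e^\Xi]\ge e^{-\delta/3}(1-\gamma)\ge e^{-2\delta/3}$. It follows that $P_J\le e^\delta\bar P$ on $E$, and that $P_J(E^c)\le\gamma e^{2\kappa/\mu^2+1}\le2^{-n}$.
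\end{proof}

\subsection{Parameter Setting for the Hard Instances}\label{ssec:parameters}

We use three families of instances. The \emph{dense spiked} and \emph{dense plain} families use Curie--Weiss gadgets with a rational $\beta\in(1,1+\eta/2]$. The \emph{sparse plain} family uses the gadgets of Fact~\ref{fact:sly}, after decreasing $\theta$ slightly so that $e^{-2\theta}$ is rational. From now on,
\[
R=\lceil1000/\eps^2\rceil .
\]

\begin{proposition}\label{prop:instances}
There is a constant $C_1$ such that the following holds for each of the three families whenever
\begin{equation}\label{eq:N}
\ln N\ge C_1\,\nu\ln(2\nu)\ln R .
\end{equation}
There are a randomized map $\Psi$ into $\{\pm1\}^N$ and a map $\Dec$ with $\Dec(\Psi(y,x))=x$, both independent of the secrets, and for every $(\bS,\bv)$ there is an $N\times N$ interaction matrix $J$, such that:
\begin{enumerate}
\item $P_J\preceq_{\eps,\,3\cdot2^{-n}}\Psi(Q_{\bS,\bv})$. In particular, some $\eps$-contamination $\D_{\bS,\bv}$ of $P_J$ is within total variation distance $3\cdot2^{-n}$ of $\Psi(Q_{\bS,\bv})$.
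\item In the dense families, $\|J\|_\infty\le1+\eta$. In the sparse family, $J$ is supported on a fixed graph of maximum degree at most $\Delta$, and $|J_{ij}|\le\theta$.
\item In the spiked family, there are fixed disjoint sets $Y_1,\dots,Y_R\subseteq[N]$ such that the principal submatrix of $J$ on $Y_r$ is $J_r=(I-v_rv_r^T)/T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:embed} to the matrix of Proposition~\ref{prop:logical}, with $\delta=1/R$, $\kappa=\Lambda^{C_0}$ and the smallest admissible $L$. The resulting model has $\Lambda^{O(1)}$ spins, which is at most $N$ by~\eqref{eq:sizes} and~\eqref{eq:N}. We pad it with isolated spins. The map $\Psi$ applies $\Lift$, then $\Phi$, and appends uniform spins. The map $\Dec$ computes the phases and returns $x_i^j=z_{j,\{i\}}$, as defined in~\eqref{eq:vars}.

Item 1 follows from Fact~\ref{fact:dom}, since $3/R\le\eps$. Item 3 follows from Proposition~\ref{prop:logical}. In the dense families, the row sum of a terminal is at most $\beta+L^{-1/2}$, and that of a spin in $Y$ is at most $1+\mu^{-1}(RW)^{-1/2}$. Both are at most $1+\eta$ when $\nu$ is large. In the sparse family, $Y$ is empty and each terminal gains at most one edge, whose coupling is at most $L^{-1/2}\le\theta$ in absolute value.
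\end{proof}

\begin{corollary}\label{cor:blind}
Let $\mathcal A$ be an SQ algorithm of complexity at most $2^{n/4}$, and let $(\bS,\bv)$ be uniformly random. There are valid oracles for the distributions $\D_{\bS,\bv}$, and a random output $O$ that is independent of $(\bS,\bv)$, such that $\mathcal A$ outputs $O$ with probability at least $0.99$.
\end{corollary}
\begin{proof}
Let $\tau=2^{-n/4}$. The oracle answers a query $f$ with $\E_{\Psi(Q_0)}[f]$ whenever this is within $\tau$ of the true value, and with the true value otherwise. Let $O$ be the output of $\mathcal A$, run with the same random bits, when all answers are of the first kind.

Fix the random bits. This fixes the queries of that run. For each such query $f$, apply Lemma~\ref{lem:sq} to the function $(y,x)\mapsto\E[f(\Psi(y,x))]$. By Markov's inequality, $|\E_{\Psi(Q_{\bS,\bv})}[f]-\E_{\Psi(Q_0)}[f]|\le\tau/2$ except with probability $4B^22^{-n/2}$. Passing from $\Psi(Q_{\bS,\bv})$ to $\D_{\bS,\bv}$ changes the expectation by at most $6\cdot2^{-n}\le\tau/2$. By a union bound and~\eqref{eq:sizes}, the two runs differ with probability at most $4B^22^{-n/4}\le0.01$.
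\end{proof}

For the SQ lower bounds, we are given $N$ and $\eps$ with $u=\ln N/\ln(1/\eps)$ large, and we choose
\[
n=\big\lceil(c_0u/\ln u)^2\ln R\big\rceil
\]
for a small constant $c_0>0$. Then $\nu=\Theta(u/\ln u)$ is large. Since $2\ln(1/\eps)\le\ln R\le12\ln(1/\eps)$, condition~\eqref{eq:N} holds if $c_0$ is small enough, and
\begin{equation}\label{eq:complexity}
2^{n/4}\ge N^{c_1u/\ln^2u},\qquad c_1=c_0^2/2 .
\end{equation}

\section{Concrete Hardness Results}\label{sec:results}

Theorems~\ref{thm:param} and~\ref{thm:density} together give Theorems~\ref{thm:main} and~\ref{thm:sparse}. Their constants $u_0,c_1>0$ depend only on $\eta$, or on $\Delta$ and $\theta$.

\subsection{SQ Hardness of Robust Parameter Estimation}

\begin{theorem}\label{thm:param}
Let $0<\eps<1/2$ and $u=\ln N/\ln(1/\eps)\ge u_0$. For every SQ algorithm of complexity at most $N^{c_1u/\ln^2u}$, there are an Ising model $P_J$ of width at most $1+\eta$, an $\eps$-contamination of it, and a valid oracle, such that with probability at least $0.98$ the output $\wh J$ satisfies both
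\[
\|\wh J-J\|_2>1-\eps\qquad\text{and}\qquad\|\wh J-J\|_F>1/\eps .
\]
\end{theorem}
\begin{proof}
We use the dense spiked family. Write $\wh J_r$ for the principal submatrix of $\wh J$ on $Y_r$.

\begin{claim}\label{clm:spike}
(i) If $\|\wh J-J\|_2\le1-\eps$ or $\|\wh J-J\|_F\le1/\eps$, then $\min_r\|\wh J_r-J_r\|_2\le1-\eps$.
(ii) For a fixed $\wh J$ and uniformly random $\bv$, we have $\min_r\|\wh J_r-J_r\|_2\ge1-\eps/2$ with probability at least $0.99$.
\end{claim}
\begin{proof}
For (i), passing to a submatrix does not increase the spectral norm. If the Frobenius error is at most $1/\eps$, then one of the $R$ disjoint blocks has error at most $1/(\eps\sqrt R)\le1/2\le1-\eps$.

For (ii), fix $r$. If $\|\wh J_r\|_2>2$, then $\|\wh J_r-J_r\|_2>1$, since $\|J_r\|_2\le1$. Otherwise, let $X=v_r^T\wh J_rv_r/T$. It has mean zero, because $\wh J_r$ has zero diagonal, and variance $2\|\wh J_r\|_F^2/T^2\le8/T$. So $|X|\le\eps/4$ except with probability $128/(T\eps^2)$, and in that case
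\[
\|\wh J_r-J_r\|_2\ge v_r^T(\wh J_r-J_r)v_r/T=X+1-1/T\ge1-\eps/2 .
\]
As $T\ge R^3$, the total failure probability is at most $128R/(T\eps^2)\le1/R\le0.01$.
\end{proof}

Apply part (ii) to the output $O$ of Corollary~\ref{cor:blind}, which is available by~\eqref{eq:complexity}. By part (i), the algorithm violates both error bounds with probability at least $0.98$ over the secrets and its own randomness. Some fixed choice of the secrets achieves at least this probability.
\end{proof}

\subsection{SQ Hardness of Robust Density Estimation}

\begin{theorem}\label{thm:density}
Let $0<\eps<1/2$ and $u=\ln N/\ln(1/\eps)\ge u_0$. For every SQ algorithm of complexity at most $N^{c_1u/\ln^2u}$ that outputs a distribution $\wh P$ on $\{\pm1\}^N$, there are an Ising model $P_J$ of width at most $1+\eta$, an $\eps$-contamination of it, and a valid oracle, such that $\dtv(\wh P,P_J)>1-\eps$ with probability at least $0.98$. If $\Delta\ge3$ and $(\Delta-1)\tanh\theta>1$, the same holds for models with $|J_{ij}|\le\theta$ on a fixed graph of maximum degree $\Delta$.
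\end{theorem}
\begin{proof}
We use the dense plain family for the first statement and the sparse plain family for the second. Let $\zeta=\tanh(1/R)\ge1/(2R)$. Let $E_\bS$ be the set of $s\in\{\pm1\}^N$ for which $x=\Dec(s)$ satisfies
\[
(x^j_1,\dots,x^j_n)\ne0\ \text{ for all }j\qquad\text{and}\qquad\sum_j\chi_{S_j}(x^j)\ge B\zeta/2 .
\]

\begin{claim}\label{clm:event}
(i) $P_J(E_\bS)\ge1-\eps/4$.
(ii) For every $\bS$, the probability of $E_\bS$ under $\Psi(Q_0)$ is at most $e^{-R/32}$.
(iii) For every $s$, $\Pr_\bS[s\in E_\bS]\le e^{-R/32}$.
\end{claim}
\begin{proof}
By Hoeffding's inequality, a sum of $B$ independent signs deviates from its mean by $B\zeta/2$ in a given direction with probability at most $e^{-B\zeta^2/8}\le e^{-R/32}\le\eps/1000$.

Under $Q_{\bS,\bv}$, the signs $\chi_{S_j}(x^j)$ are independent with mean $\zeta$, and each $(x_1^j,\dots,x_n^j)$ is uniform. So Proposition~\ref{prop:instances} and Fact~\ref{fact:dom} give
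\[
P_J(E_\bS^c)\le e^\eps\big(B2^{-n}+e^{-R/32}\big)+3\cdot2^{-n}\le\eps/4 .
\]
Under $Q_0$, the signs are independent and uniform, which gives (ii). They are also independent and uniform when $\bS$ is random and $x$ is fixed with every $(x_1^j,\dots,x_n^j)$ nonzero. This gives (iii).
\end{proof}

Let $\wh P$ be the output $O$ of Corollary~\ref{cor:blind}. It is independent of $\bS$, so $\E[\wh P(E_\bS)]\le e^{-R/32}\le\eps/1000$ by part (iii). With probability at least $0.99$ we then have $\wh P(E_\bS)\le\eps/10$, and part (i) gives $\dtv(\wh P,P_J)\ge1-\eps/4-\eps/10>1-\eps$. We conclude by fixing the secrets, as in the proof of Theorem~\ref{thm:param}.
\end{proof}

\subsection{Hardness under Learning Parity with Noise}\label{ssec:lpn}

Let $h_0=\tanh^{-1}(1/2)>1/2$. A sample of $\Comb_{S,h_0}$ is exactly an LPN example with secret $S$, label $x_0$ and noise rate $1/4$. We say that \emph{LPN is $2^{n^\alpha}$-hard} if no randomized algorithm with running time $2^{n^\alpha}$ distinguishes, with advantage $1/2$ for all large $n$, a stream of such examples (for a uniformly random $S$) from a stream of uniform ones.

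We call a hypothesis $\wh P$ \emph{evaluable} if it comes with a polynomial-size circuit that computes $\ln\wh P(s)+c_{\wh P}$ to within $\pm1/2$, for an arbitrary constant $c_{\wh P}$. The circuit returns $-\infty$ where $\wh P(s)=0$. Every Ising model with explicitly given parameters is evaluable.

\begin{theorem}\label{thm:lpn}
Let $\eta>0$, $1/2<\alpha<1$ and $0<c<2-1/\alpha$, and suppose that LPN is $2^{n^\alpha}$-hard. Let $\eps=\exp(-(\ln N)^c)$. Then, for each of the tasks (a), (b) and (c) of Theorem~\ref{thm:main}, no $\poly(N)$-time algorithm solves it with probability $2/3$ from samples of every $\eps$-contamination of every Ising model of width at most $1+\eta$. In task (c), the hypothesis is required to be evaluable.
\end{theorem}
\begin{proof}
Choose $\alpha'\in(1/2,\alpha)$ with $c<2-1/\alpha'$. Given an LPN instance of dimension $n$, let $N=\lceil\exp(n^{\alpha'})\rceil$. Then $\ln R=\Theta(n^{\alpha'c})$, so $\nu\to\infty$ and $n\le R\le N$ for large $n$. Condition~\eqref{eq:N} holds, because
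\[
\nu\ln(2\nu)\ln R=O\big(n^{(1+\alpha'c)/2}\log n\big)=o(n^{\alpha'}).
\]
We turn a learner into a distinguisher with running time $\poly(N)=2^{o(n^\alpha)}$. We use the dense spiked family for tasks (a) and (b), and the dense plain family for task (c).

\paragraph{Generating samples.}
The distinguisher picks a uniformly random $\bv$. To produce one sample, it draws $y$, takes $B$ fresh examples $x^1,\dots,x^B$ from its stream, and flips each $x_0^j$ independently with probability $1/2-\tanh h_j(y)$, truncated to $[0,1]$. It then applies $\Psi$. This takes time $\poly(N)$: a Curie--Weiss model with a given phase is sampled by first drawing $\sum_is_i$. All probabilities can be realized with error $2^{-N}$, which we ignore.

If the stream is uniform, the samples have law $\D_0:=\Psi(Q_0)$ and are independent of $\bv$. If the stream consists of LPN examples with secret $S$, then the $j$-th block has law $\Comb_{S,h_j(y)}$ whenever $|h_j(y)|\le1/2$. This fails for some $j$ with probability at most $2Re^{-R^2/8}\le2^{-n}$. Hence each sample is within total variation distance $4\cdot2^{-n}$ of $\D_{\bS,\bv}$, where $\bS=(S,\dots,S)$. The learner uses $2^{o(n)}$ samples, so it succeeds with probability $2/3-o(1)$.

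\paragraph{Tasks (a) and (b).}
The distinguisher knows $\bv$, and therefore the matrices $J_r$. It computes $\min_r\|\wh J_r-J_r\|_2$ to within $\eps/8$, and accepts if the result is less than $1-3\eps/4$. By Claim~\ref{clm:spike}, it accepts an LPN stream with probability at least $2/3-o(1)$, and a uniform stream with probability at most $0.01$.

\paragraph{Task (c).}
Every generated sample lies in the support of $\D_0$, on which $\D_0(s)\propto\prod_a\G_L(s^a)$. So we can compute a deterministic \emph{score} that is within $\pm1$ of $\ln(\wh P(s)/\D_0(s))$ plus a constant. The distinguisher generates $k=\lceil25/\eps\rceil$ fresh samples from its stream, and $100k$ samples of $\D_0$ on its own. It accepts if one of the former has a strictly larger score than all of the latter. For a uniform stream, this has probability at most $1/101$ by symmetry.

Now suppose that the stream consists of LPN examples and that $\dtv(\wh P,P_J)\le1-\eps$. Let $A=\{s:\wh P(s)>e^{R/64}\D_0(s)\}$. By Claim~\ref{clm:event}(ii), $\wh P(E_\bS\setminus A)\le e^{-R/64}$. Together with Claim~\ref{clm:event}(i), this gives
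\[
\eps\le\sum_s\min\{\wh P(s),P_J(s)\}\le P_J(A)+e^{-R/64}+\eps/4 .
\]
So $P_J(A)\ge\eps/2$, and a fresh sample from the stream lies in $A$ with probability at least $(1-\eps)\eps/2-4\cdot2^{-n}\ge\eps/5$. With probability at least $0.99$, one of the $k$ samples does. By Markov's inequality, all $100k$ samples of $\D_0$ have $\wh P(s)/\D_0(s)\le e^{R/64-2}$, except with probability $100ke^{2-R/64}=o(1)$. When both events occur, the distinguisher accepts.

For each task, the advantage exceeds $1/2$ for all large $n$, contrary to the assumption.
\end{proof}

\subsection{The Information-Theoretic Error}\label{ssec:it}

For completeness, we verify by standard arguments that the bounds above are computational in nature.

\begin{proposition}\label{prop:it}
For every $\lambda>0$ and all $\eps$ sufficiently small in terms of $\lambda$, there is an (inefficient) estimator with the following guarantee. Given $O(N^2/\eps^2)$ samples of an $\eps$-contamination of a model $P_J$ of width at most $\lambda$, it returns $\wh J$ such that, with probability $0.99$, $\dtv(P_{\wh J},P_J)=O(\eps)$ and $\|\wh J-J\|_F=O_\lambda(\eps)$.
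\end{proposition}
\begin{proof}
The sets $\{s:P_{J_1}(s)>P_{J_2}(s)\}$ are defined by quadratic inequalities, so they form a class of VC dimension $O(N^2)$. The minimum distance estimator over the models of width at most $\lambda$ therefore has total variation error $O(\eps)$~\cite{DL01,DMR20}. It remains to show that
\[
\dtv(P_{\wh J},P_J)=\Omega_\lambda\big(\min\{1,\|F\|_F\}\big),\qquad\text{where }F=\wh J-J .
\]

Let $X\sim P_J$ and $A=J+2\lambda I$, which is positive definite. Let $h=AX+A^{1/2}g$ for an independent standard Gaussian vector $g$. Given $h$, the law of $X$ is proportional to $e^{\langle h,x\rangle}$, so its coordinates are independent. Let $\mathcal I=\{i:|h_i|\le3\lambda+4\sqrt\lambda\}$. By Chebyshev's inequality, each index lies outside $\mathcal I$ with probability at most $1/8$. By Markov's inequality, $\|F_{\mathcal I\times\mathcal I}\|_F^2\ge\|F\|_F^2/2$ with probability at least $1/2$.

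Condition on such an $h$ and on the coordinates of $X$ outside $\mathcal I$. Then $f=\ln(P_{\wh J}(X)/P_J(X))$ is a quadratic polynomial in independent signs, each of which takes both values with probability $\Omega_\lambda(1)$. Its orthogonal expansion gives
\[
\E[f^2]\ge\sum_{i<j\in\mathcal I}F_{ij}^2\,\var[X_i]\,\var[X_j]=\Omega_\lambda(\|F\|_F^2),
\]
and hypercontractivity~\cite[Chapter 10]{OD14} gives $\E[f^4]=O_\lambda(\E[f^2]^2)$. By the Paley--Zygmund inequality, $|f|=\Omega_\lambda(\|F\|_F)$ with probability $\Omega_\lambda(1)$. Since $\dtv(P_{\wh J},P_J)=\frac12\E|1-e^f|$, the bound follows.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Ising models of constant width can be estimated efficiently from clean data, and robustly with unlimited computation. We have given SQ and cryptographic evidence that above width $1$ no estimator is both efficient and robust, whether the goal is the interaction matrix or the distribution. Together with~\cite{DKSS21}, this identifies the threshold for dimension-independent robust estimation in terms of the width.

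Several questions remain. Our results do not cover width exactly $1$. Our instances use couplings of both signs, and it is not clear whether ferromagnetic models are as hard. Finally, the Frobenius error that we rule out is $N^c$, where $c$ decreases with the exponent of the algorithm's complexity. We do not know whether a single $c>0$ works for all efficient algorithms, or whether quasi-polynomial time suffices for dimension-independent error.

\end{document}
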